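# A SHORT PROOF OF THE DETECTION BOUNDARY FOR THRESHOLDED MAXIMUM LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Chen and Nettleton (2018) showed that a multi-level thresholding test built on maximum likelihood estimators (MLEs) has Ingster's detection boundary, and that this boundary is optimal in the normal linear model. We give short proofs of both results. For the first, we use uniform versions of their smoothness, mixing and centering conditions, the identifiability and nonsingularity that they leave implicit, and $\log p=o(n^{1/3})$. The nominal level decreases slowly, but is at most a fixed negative power of $\log p$. The proof needs no limit distribution for the test statistic. The second result follows from one moment of the likelihood ratio, of order $q\in(1,2]$, without truncation or Laplace's method. It holds for independent responses, with errors maximized over the nuisance parameters. An example shows that averaging over these parameters would not suffice.

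*Key words and phrases.* Detection boundary, Hellinger distance, maximum likelihood, mixing, thresholding.

## 1. Introduction

In studies such as RNA sequencing, a low-dimensional model is fitted to each of many responses, and one asks whether a treatment affects any of them. The question is hardest when the effects are both rare and faint. Qiu, Chen and Nettleton (2018), hereafter QCN, proposed summing the Wald statistics that exceed a threshold and maximizing the standardized sum over thresholds. Their main result, Theorem 3, gives the detection boundary of this test. Their Theorem 4 shows that the boundary is optimal for normal linear models. We reprove both.

The boundary was found for normal means by Ingster (1997) and attained adaptively by Donoho and Jin (2004). Zhong, Chen and Xu (2013) introduced the multi-level $L_2$ test for means. Their analysis, and that of QCN, proceeds through moderate deviation expansions, variance asymptotics, normal and Gumbel limits, and a calculation of the signal to noise ratio. (Our description of QCN rests on their main text; we have not seen their supplement.) The lower bound is usually proved by a truncated second moment [Ingster (1997); Arias-Castro and Wang (2013), Lemma A.1] or by evaluating the exponent of a Hellinger integral [Cai and Wu (2014); Kotekal (2021); QCN].

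We make two simplifications. First, the power of the test is decided by counts of threshold exceedances. It is therefore enough to know the order of the tail of one Wald statistic and to have one uniform bound on counts. Neither joint tails nor limit laws of the test statistic enter. Second, the region below the boundary is described by the single condition

$$1-q\kappa+q(q-1)a<0\quad\text{for some }q\in(1,2],$$

where $\kappa$ is the sparsity and $a$ the signal strength. The left-hand side is the exponent of an explicit Gaussian moment, which reduces the lower bound to one chain of inequalities. The same $q$ shows that the thresholding test fails below the boundary at all thresholds simultaneously.

Several ingredients are borrowed. The thresholds used above the boundary are those of Donoho and Jin (2004). Kipnis (2021) emphasizes that logarithmic tail exponents govern problems of this type. Separating signals from a uniformly controlled null count is standard for higher criticism; see Moryoussef and Kipnis (2026) for a recent instance. We also use Cramér's tilting [Petrov (1995)], the classical covering proof of consistency, and Bernstein's blocks. Merlevède, Peligrad and Rio (2009) give a related inequality for mixing sums, with the largest variance where we need the sum of the variances. Moments of order between one and two are an old device [von Bahr and Esseen (1965)], although we have not seen them used to obtain this boundary.

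Section 2 sets out the model. Section 3 states the two probability bounds, and Section 4 the main results. The Appendix contains all proofs. No result of QCN is used.

## 2. Models and hypotheses

We observe responses $y_{ij}$, $j=1,\dots,p$, on independent units $i=1,\dots,n$ with fixed covariates $z_i$. Response $j$ has density $f_{h_j}(y;z_i,\theta_j)$, where $h_j$ labels its family and $\theta_j=(\beta_j',\phi_j)'$ lies in a compact set $\Theta\subset\mathbf R^{m+1}$. If the dispersion $\phi_j$ is known, it is omitted. Let $D$ be a $d\times m$ matrix of rank $d$, and let $\kappa\in(0,1)$. The hypotheses are

$$
\begin{aligned}
H_0&:\ \beta_j=\beta_{j,0}\text{ for all }j,\quad\text{where }D\beta_{j,0}=0;\\
H_a&:\ \beta_j=\beta_{j,0}+r_j\sqrt{2(\log p)/n}\ \text{ for }j\in\mathcal A,\quad \beta_j=\beta_{j,0}\ \text{ otherwise}.
\end{aligned}\tag{2.1}
$$

Each index belongs to the signal set $\mathcal A$ independently, with probability $\varepsilon=p^{-\kappa}$. From Conditions B1–B3 of QCN we need only the following.

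**B.** There are finitely many families, each used by a proportion of the responses that is bounded away from zero. The null values $\theta_{j,0}=(\beta_{j,0}',\phi_j)'$ are i.i.d. with compact support $\mathcal K\subset\operatorname{int}\Theta$. The $r_j$ are i.i.d. with compact support $\mathcal G$, on which $Dr\ne0$. These two sequences and $\mathcal A$ are independent.

The boundary is

$$
\mathrm{DB}(\kappa)=\begin{cases}(\kappa-1/2)_+,&\kappa\le3/4,\\(1-\sqrt{1-\kappa})^2,&\kappa>3/4.\end{cases}
$$

Limits are taken as $n,p\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. Except in Theorem 2 and the example after it, probabilities for the data are conditional on all parameters.

## 3. Thresholding MLEs

For one response, let $\ell_i(\theta)$ be the log-likelihood of unit $i$. Put $\ell=\sum_i\ell_i$ and $I(\theta)=-n^{-1}\mathrm E_\theta\ddot\ell(\theta)$. We assume the following for each family, uniformly in $i$, in large $n$, and in the true value $\theta$ over a neighborhood $\Theta_0$ of $\mathcal K$.

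**A0.** The scores $\dot\ell_i(\theta)$ are centered and have average covariance $I(\theta)$. The eigenvalues of $I$ lie in $[c,C]$ throughout $\Theta$, and $I$ converges on $\mathcal K$ to a limit $I_\infty$. For each $\delta>0$, there is $c>0$ such that $\mathrm E_\theta e^{\{\ell(\vartheta)-\ell(\theta)\}/2}\le e^{-cn}$ whenever $|\vartheta-\theta|\ge\delta$.

**A1.** (i) $|\ell_i(\vartheta)-\ell_i(\vartheta')|\le H_i|\vartheta-\vartheta'|$ on $\Theta$, where $\sum_i\mathrm EH_i\le Cn$. (ii) $\|\ddot\ell_i(\vartheta)-\ddot\ell_i(\theta)\|\le G_i|\vartheta-\theta|$ for $|\vartheta-\theta|<\delta_0$.

**A2.** $\mathrm Ee^{c\xi}\le C$ for $\xi=|\dot\ell_i(\theta)|$, $\|\ddot\ell_i(\theta)\|$ and $G_i$.

**A3.** Under both hypotheses, each sequence $\{y_{ij}\}_{j=1}^p$ has $\rho$-mixing coefficients $\rho_i(k)\le Ce^{-ck}$. Here $\rho_i(k)$ is the largest correlation between square-integrable functions of $\{y_{ij}\}_{j\le l}$ and of $\{y_{ij}\}_{j\ge l+k}$, over all $l$.

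Conditions A1–A3 are those of QCN, with the uniformity made explicit. Condition A0 is not in their list. It says that $I$ is a nonsingular Fisher information with a limit and that the model is identifiable in Hellinger distance. Conditions of this kind are needed to define their statistic and signal strength, and to make the MLE consistent.

Let $\hat\theta_j$ maximize the likelihood over $\Theta$. With $\bar D=(D,0)$ and $V(\theta)=\bar DI(\theta)^{-1}\bar D'$, the Wald statistic is

$$W_j=n(D\hat\beta_j)'V(\hat\theta_j)^{-1}D\hat\beta_j.$$

By A0 and compactness, $W_j\le Cn$. Define

$$\lambda(s)=2s\log p,\qquad \pi(u)=(1+u)^{d/2-1}e^{-u/2}.$$

**Lemma 1.** *Assume A0–A2 and $\log p=o(n^{1/3})$. Let the true value $\theta$ be within $o(1)$ of $\mathcal K$, and suppose that $\Delta^2=n(D\beta)'V(\theta)^{-1}D\beta$ is $O(\log p)$. Then, uniformly in $\theta$:*

(a) *$P(\sqrt W>\Delta+x)\le C\pi(x^2)+C(np)^{-3}$ for all $x\ge0$;*

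(b) *if $\Delta^2=\{2a+o(1)\}\log p$, then for each fixed $s\in[0,1]$,*

$$P\{W>\lambda(s)\}=p^{-(\sqrt s-\sqrt a)_+^2+o(1)}.$$

For $B\subset\{1,\dots,p\}$, let $N_B(u)=\#\{j\in B:W_j>u\}$. The next bound allows arbitrary marginal distributions, including discrete ones.

**Lemma 2.** *Under A3, for any given $B$, with probability tending to one,*

$$|N_B(u)-\mathrm EN_B(u)|\le C\big\{\sqrt{\mathrm EN_B(u)\log\log p}+\log^2p\big\}\quad\text{for all }u.$$

*The constant and the rate of convergence depend only on the constants in A3.*

## 4. Multi-level thresholding test

Let $\bar F_k$ be the $\chi^2_k$ survival function, and put

$$
T_n(s)=\sum_{j=1}^pW_j\mathbf I\{W_j>\lambda(s)\},\qquad
\sigma_0^2(s)=pd(d+2)\bar F_{d+4}(\lambda(s))-pd^2\bar F_{d+2}^2(\lambda(s)).
$$

Fix $\omega\in(0,1)$, and let $\mathrm E_0$ denote expectation under $H_0$. The centering $\hat\mu$ satisfies condition (3.4) of QCN, read uniformly in the threshold:

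$$\sup_{0\le s\le1-\omega}|\hat\mu(s)-\mathrm E_0T_n(s)|/\sigma_0(s)\to0.\tag{4.1}$$

If $\hat\mu$ is random, (4.1) is meant in probability under both hypotheses.

Let $\mathcal S_n$ be the set of values $W_j/(2\log p)$ that do not exceed $1-\omega$. The test of nominal level $\alpha$ rejects when

$$\mathcal T_n:=\max_{s\in\mathcal S_n}\frac{T_n(s)-\hat\mu(s)}{\sigma_0(s)}>c_p(\alpha):=\frac{g_\alpha+b_p(\omega)}{\sqrt{2\log\log p}}.$$

Here $\max\varnothing=-\infty$, $g_\alpha=-\log\{-\log(1-\alpha)\}$, and

$$b_p(\omega)=2\log\log p+\tfrac12\log\log\log p+\log(1-\omega)-\tfrac12\log(4\pi).$$

Let $V_{h,\infty}$ be the limit of $V$ in family $h$. The standardized signal strength and its maximum are

$$\tilde r_h(r,\theta)=r'D'V_{h,\infty}(\theta)^{-1}Dr,\qquad \tilde r=\max_{h,\ r\in\mathcal G,\ \theta\in\mathcal K}\tilde r_h(r,\theta).$$

**Theorem 1.** *Assume A0–A3, B, (4.1) and $\log p=o(n^{1/3})$. There is a constant $K$ such that the following holds whenever*

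$$\alpha\le(\log p)^{-K}\quad\text{and}\quad\log(1/\alpha)=p^{o(1)}.\tag{4.2}$$

*The type I error tends to zero. Moreover, on a set of parameters whose probability tends to one:*

(i) *if $\tilde r<\mathrm{DB}(\kappa)$, the power tends to $0$ for every $\omega\in(0,1)$;*

(ii) *if $\tilde r>\mathrm{DB}(\kappa)$, the power tends to $1$ for every sufficiently small $\omega$.*

This is Theorem 3 of QCN, which is stated for an unspecified sequence of slowly varying levels. The range (4.2) contains the slowly varying sequence $(\log p)^{-K}$. It also contains all the levels $1-\Phi\{(\log p)^\eta\}$, $\eta>0$, used by Zhong, Chen and Xu (2013). The first restriction in (4.2) is not needed for (ii).

Some restriction of this kind is unavoidable under A3. That condition permits independent normal responses to be repeated $k$ times each, which multiplies the standardized sums by $\sqrt k$. By the Gumbel limit for independent normal data [Zhong, Chen and Xu (2013), Theorem 2], the type I error at $\alpha=(\log p)^{-K}$ then tends to one if $\sqrt k>1+K/2$. This observation is not used in the proofs.

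The formula for $\mathrm{DB}(\kappa)$ enters only through the next lemma. Put

$$\gamma(s,a)=1-\kappa-(\sqrt s-\sqrt a)_+^2,\qquad \psi(q,a)=1-q\kappa+q(q-1)a.$$

At threshold $\lambda(s)$, signals of strength $a$ produce about $p^{\gamma(s,a)}$ exceedances, while the null count fluctuates by about $p^{(1-s)/2}$.

**Lemma 3.** (a) *If $0\le a<\mathrm{DB}(\kappa)$, there is $q\in(1,2]$ with $\psi(q,a)<0$, and*

$$\gamma(s,a)\le(1-s)/2+\psi(q,a)/q\quad\text{for all }s\in[0,1].$$

(b) *If $a>\mathrm{DB}(\kappa)$, there is $s\in(0,1)$ with $\gamma(s,a)>(1-s)/2$.*

For optimality, consider the linear model

$$y_{ij}=z_i'\beta_j+e_{ij},\qquad e_{ij}\overset{\text{i.i.d.}}\sim N(0,\sigma^2),\tag{4.3}$$

whose design $Z=(z_1,\dots,z_n)'$ has rank $m$. With $M_n=n\sigma^2(Z'Z)^{-1}$, the maximal strength is $\tilde r=\max_{r\in\mathcal G}\lim_n r'D'(DM_nD')^{-1}Dr$. The type II error below is averaged over $\mathcal A$ and the $r_j$.

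**Theorem 2.** *Under (2.1) and (4.3), with the $r_j$ as in B, suppose that $\tilde r<\mathrm{DB}(\kappa)$. Then*

$$\inf_{\text{tests}}\{\sup\text{Type I Error}+\sup\text{Type II Error}\}\to1,$$

*where the suprema are over the null values $\beta_{j,0}\in\ker D$. If $\log p=o(n)$ and $M_n$ has a positive definite limit, the null values may be restricted to any fixed ball in $\ker D$.*

This is Theorem 4 of QCN, with the treatment of the null values made explicit. Their proof keeps only the $d$ canonical coordinates that carry $D\beta_j$. Tests based on those coordinates have errors that do not depend on the null values. For them, Theorem 2 applies to every choice of null values, and hence under B.

For arbitrary tests, the suprema cannot be replaced by averages under B. Take $m=2$, $D=(1,0)$, $Z'Z=nI$, $\sigma=1/4$ and $\kappa>1/2$, with $\log p=o(n)$ and $n=p^{o(1)}$. Let the second coordinates of the null values be uniform on $[0,1]$, and let $r_j$ be uniform on $[\delta,2\delta]\times[1/2,3/4]$. Then $\tilde r=64\delta^2<\mathrm{DB}(\kappa)$ for small $\delta$. Let $j^*$ maximize $\hat\beta_{j2}$, and reject when $\sqrt n\hat\beta_{j^*1}>(\log p)^{1/4}$.

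The two estimated coordinates are independent, so the type I error tends to zero for all null values. Put $t=\sqrt{2(\log p)/n}$. With probability tending to one, no $j\notin\mathcal A$ has $\hat\beta_{j2}>1+t/4$. Each signal exceeds this value with probability at least $t/8$, and $p^{1-\kappa}t\to\infty$. Thus $j^*\in\mathcal A$ with probability tending to one, and the averaged power tends to one.

## APPENDIX

We use four standard facts.

1. *Bernstein's inequality.* If $\xi_1,\dots,\xi_n$ are independent, $\mathrm Ee^{c|\xi_i|}\le C$ and $1\le L\le n$, then $P\{|\sum(\xi_i-\mathrm E\xi_i)|>C'\sqrt{nL}\}\le2e^{-3L}$, where $C'$ depends only on $c$ and $C$.
2. *The Berry–Esseen theorem.* A standardized sum of $n$ independent variables, with bounded third absolute moments and total variance at least $cn$, is within Kolmogorov distance $O(n^{-1/2})$ of $N(0,1)$.
3. *The Csáki–Fischer identity* [Bradley (2005)]. If the pairs $(X_i,X_i')$ are independent, the maximal correlation of $(X_i)_i$ and $(X_i')_i$ is the largest of the maximal correlations within pairs.
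4. The squared Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\mathrm{TV}\le d_H$.

**Proof of Lemma 3.** (a) Take $q=2$ if $\kappa\le3/4$, and $q=(1-\sqrt{1-\kappa})^{-1}$ otherwise. The hypothesis forces $\kappa>1/2$, and substitution gives $\psi(q,\mathrm{DB}(\kappa))=0$. Since $\psi$ increases in $a$, we have $\psi(q,a)<0$. Next,

$$(\sqrt s-\sqrt a)_+^2\ge(1-1/q)s-(q-1)a.$$

For $s\ge a$, this is the inequality $2\sqrt{sa}\le s/q+qa$. For $s<a$, the right-hand side is negative. Therefore

$$\gamma(s,a)-(1-s)/2\le\psi(q,a)/q-(1-s)(1/q-1/2)\le\psi(q,a)/q.$$

(b) If $a<1/4$, then $\kappa<3/4$, and $s=4a$ gives $\gamma(s,a)-(1-s)/2=a-\kappa+1/2>0$. If $a\ge1/4$, then $\sqrt a>1-\sqrt{1-\kappa}$; this is automatic for $\kappa<3/4$ and is the hypothesis otherwise. Hence $\gamma(1,a)>0$, and any $s<1$ close enough to $1$ will do. $\square$

**Proof of Theorem 2.** We may treat $\sigma$ as known, so that the estimators $\hat\beta_j\sim N(\beta_j,M_n/n)$ are sufficient. Let $\Pi$ be the orthogonal projection onto $\ker D$, and fix $b\in\ker D$. Give the null values independent $N(b,\tau^2\Pi)$ priors, and put $\Sigma=M_n/n+\tau^2\Pi$.

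Under $H_0$, the $\hat\beta_j$ are then i.i.d. $N(b,\Sigma)$. Under $H_a$, they are i.i.d. with likelihood ratio $1+\varepsilon(\Lambda-1)$. Here $\Lambda$ is the average over $r$ of the likelihood ratio for the shift $r\sqrt{2(\log p)/n}$. By Jensen's inequality and the normal moment generating function, for $q\in(1,2]$,

$$\mathrm E_0\Lambda^q\le p^{q(q-1)a},\qquad a:=\max_{r\in\mathcal G}r'(n\Sigma)^{-1}r.$$

For $x\ge-1$, we have $(\sqrt{1+x}-1)^2\le\min(|x|,x^2)\le|x|^q$. Also $|\Lambda-1|^q\le1+\Lambda^q$. Hence the two joint laws satisfy

$$
\mathrm{TV}^2\le p\,\mathrm E_0\big\{\sqrt{1+\varepsilon(\Lambda-1)}-1\big\}^2
\le p\varepsilon^q\,\mathrm E_0|\Lambda-1|^q\le2p^{\psi(q,a)}.\tag{A.1}
$$

It remains to choose $\tau$. We have

$$r'(n\Sigma)^{-1}r=\min_{w\in\ker D}\{(r-w)'M_n^{-1}(r-w)+|w|^2/(n\tau^2)\}.$$

The choice $w=r-M_nD'(DM_nD')^{-1}Dr$ makes the first term equal to $r'D'(DM_nD')^{-1}Dr$. These quadratic forms converge pointwise on the compact set $\mathcal G$, hence uniformly, since they lie in a finite-dimensional space. Thus $a\le\tilde r+o(1)$ if $\tau=\tau_n$ is large enough. By Lemma 3(a), the bound (A.1) tends to zero for a suitable $q$. The maximal errors dominate the prior-averaged errors, whose sum is at least $1-\mathrm{TV}$. A constant test has error sum one, which proves the first claim.

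Under the additional conditions, $w$ is bounded, and we take $\tau^2=(n\log p)^{-1/2}$. Then $n\tau^2\to\infty$, so again $a\le\tilde r+o(1)$. Since $\tau^2\log p\to0$, all $p$ null values lie in the given ball about $b$ with prior probability tending to one. $\square$

**Proof of Lemma 1.** Put $L=\log(np)$, so that $L^3=o(n)$.

*Step 1: consistency.* Fix a small $\delta>0$, with $c$ as in A0, and put $c'=c/(2m+2)$. The set $\{\vartheta\in\Theta:|\vartheta-\theta|\ge\delta\}$ contains an $e^{-c'n}$-net of at most $Ce^{cn/2}$ points. By A0, A1(i) and Markov's inequality, the following hold outside an event of probability $Ce^{-cn/2}+Cne^{-c'n}$:

$$\ell(\vartheta)<\ell(\theta)-1\ \text{ at every net point},\qquad \sum_iH_i\le e^{c'n}.$$

Together these give $\ell(\vartheta)<\ell(\theta)$ on the whole set, so $|\hat\theta-\theta|<\delta$.

*Step 2: linearization.* First, $I$ is Lipschitz near $\mathcal K$, uniformly in $n$. Indeed, with $\theta_t=\theta+t(\vartheta-\theta)$,

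$$
\mathrm E_\vartheta\ddot\ell_i(\vartheta)-\mathrm E_\theta\ddot\ell_i(\theta)
=\mathrm E_\theta\{\ddot\ell_i(\vartheta)-\ddot\ell_i(\theta)\}
+\int_0^1\mathrm E_{\theta_t}\{\ddot\ell_i(\vartheta)\,(\vartheta-\theta)'\dot\ell_i(\theta_t)\}\,dt.
$$

Both terms are $O(|\vartheta-\theta|)$ by A1(ii), A2 and the Cauchy–Schwarz inequality.

Write $I=I(\theta)$ and $V=V(\theta)$. By Step 1 and Bernstein's inequality, outside an event of probability $Ce^{-3L}$, we have $|\hat\theta-\theta|<\delta$ and

$$|\dot\ell(\theta)|+\|\ddot\ell(\theta)+nI\|\le C\sqrt{nL},\qquad\sum_iG_i\le Cn.$$

The likelihood equation gives $\dot\ell(\theta)=(nI+E)(\hat\theta-\theta)$, where $\|E\|\le C\sqrt{nL}+Cn|\hat\theta-\theta|$. The constant here does not depend on $\delta$. For small $\delta$, we obtain first $|\hat\theta-\theta|\le C\sqrt{L/n}$, and then

$$\sqrt n(\hat\theta-\theta)=I^{-1}\dot\ell(\theta)/\sqrt n+O(L/\sqrt n),\qquad V(\hat\theta)=V+O(\sqrt{L/n}).$$

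Define $\zeta=\sqrt nV^{-1/2}D\beta$ and $S=V^{-1/2}\bar DI^{-1}\dot\ell(\theta)/\sqrt n$. Then $|\zeta|=\Delta=O(\sqrt L)$, and $S$ has mean zero and identity covariance. Since $L/\sqrt n=o(L^{-1/2})$,

$$P\big\{\big|\sqrt W-|\zeta+S|\big|>L^{-1/2}\big\}\le Ce^{-3L}.\tag{A.2}$$

*Step 3: one-dimensional tails.* Let $Y=v'S$ for a unit vector $v$, and let $0\le x\le4\sqrt L$. By A2, the function $\Gamma(x)=\log\mathrm Ee^{xY}$ satisfies $\Gamma(0)=\Gamma'(0)=0$, $\Gamma''(0)=1$ and $\Gamma'''=O(n^{-1/2})$ on this range.

Under the tilted law $d\tilde P=e^{xY-\Gamma(x)}dP$, the summands of $Y$ remain independent. The variable $Y-x$ has mean $O(x^2/\sqrt n)$ and variance $1+O(x/\sqrt n)$. By the Berry–Esseen theorem, its Kolmogorov distance from $N(0,1)$ is $O\{(1+x^2)/\sqrt n\}=o\{1/(1+x)\}$.

The function $e^{-xy}\mathbf I(y>0)$ has total variation at most $2$, and its standard normal expectation is $e^{x^2/2}\{1-\Phi(x)\}\asymp1/(1+x)$. Consequently,

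$$P(Y>x)=e^{\Gamma(x)-x^2}\,\tilde{\mathrm E}\{e^{-x(Y-x)};Y>x\}\asymp\frac{e^{-x^2/2}}{1+x}.\tag{A.3}$$

*Step 4: conclusion.* Let $3\le x\le3\sqrt L$. The unit sphere in $\mathbf R^d$ has a $1/x$-net of at most $Cx^{d-1}$ points. One of them satisfies $v'S\ge\{1-1/(2x^2)\}|S|$. Outside the event in (A.2), the inequality $\sqrt W>\Delta+x$ therefore forces $v'S>x-4/x$ at some net point. A union bound and (A.3) give (a). For $x<3$, (a) is trivial. For $x>3\sqrt L$, it follows by monotonicity, because $\pi(9L)\le e^{-3L}$.

For a lower bound, take $v=\zeta/|\zeta|$, or any unit vector if $\zeta=0$. Then $|\zeta+S|\ge\Delta+v'S$, so (A.2) and (A.3) give

$$P(\sqrt W>\Delta+x)\ge ce^{-x^2/2}/(1+x)\quad\text{for }0\le x\le2\sqrt{\log p}.$$

Both bounds, applied at $x=(\sqrt{\lambda(s)}-\Delta)_+$, give (b). $\square$

**Proof of Lemma 2.** By the Csáki–Fischer identity, the sequence $\{W_j\}$ also has mixing coefficients $\rho(k)\le Ce^{-ck}$. For a Borel set $A$, put

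$$\nu(A)=\sum_{j\in B}P(W_j\in A),\qquad U(A)=\#\{j\in B:W_j\in A\}-\nu(A).$$

We first show that, for $t\ge1$,

$$P\big[|U(A)|>C\{\sqrt{\nu(A)t}+t\log p\}\big]\le4e^{-t}+Cp^{-3}.\tag{A.4}$$

Cut $1,\dots,p$ into blocks of length $b=\lceil C\log p\rceil$, chosen so that $\rho(b)\le p^{-3}$. Let $Y_1,Y_2,\dots$ be the contributions of the odd blocks to $U(A)$. Then $|Y_k|\le b$, and $\sum_k\operatorname{Var}Y_k\le C\nu(A)$ because $\rho$ is summable.

For $0<x\le1/b$, we have $1\le\mathrm Ee^{xY_k}\le e^{x^2\operatorname{Var}Y_k}$. Let $m_k=\mathrm E(e^{xY_k}\mid Y_1,\dots,Y_{k-1})$. The definition of $\rho$ gives $\|m_k-\mathrm Ee^{xY_k}\|_2\le ep^{-3}$. By Chebyshev's inequality, outside an event of probability $Cp^{-3}$, we have $m_k\le(1+1/p)\mathrm Ee^{xY_k}$ for all $k$. It follows that $\prod_km_k\le e^{1+Cx^2\nu(A)}$.

The product $\prod_k(e^{xY_k}/m_k)$ has mean one. Hence, outside a further event of probability $e^{-t}$,

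$$\sum_kY_k\le\{1+t+Cx^2\nu(A)\}/x.$$

Take $x=\min\{1/b,\sqrt{t/\nu(A)}\}$. Repeating the argument for the even blocks and the opposite sign proves (A.4).

Now let $u_k=\inf\{u:\nu(u,\infty)\le k\}$ for $0\le k\le p$. Let $\mathcal H$ consist of the empty set and the half-lines $(u_k,\infty)$ and $[u_k,\infty)$. Every half-line $(u,\infty)$ lies between two members of this nested family whose $\nu$-masses differ by at most one. It thus suffices to bound $U$ on $\mathcal H$.

Group the sets $A\in\mathcal H$ by the integer part of $(\log p)\log\{1+\nu(A)\}$. There are $O(\log^2p)$ groups. If $A^\circ$ is the smallest set in the group of $A$, then $\nu(A\setminus A^\circ)\le\{1+\nu(A)\}/\log p$.

Apply (A.4) with $t=3\log\log p$ to the $O(\log^2p)$ sets $A^\circ$, and with $t=2\log p$ to the $O(p)$ sets $A\setminus A^\circ$. The total exceptional probability tends to zero. Adding the two bounds proves the lemma. $\square$

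**Proof of Theorem 1.** Write $\lambda=\lambda(s)$. The part of $T_n(s)$ contributed by a set $B$ is

$$T_B(s)=\lambda N_B(\lambda)+\int_\lambda^\infty N_B(u)\,du.\tag{A.5}$$

Since $\bar F_{d+2}^2\le\bar F_{d+4}$, we have, uniformly in $s\in[0,1]$,

$$\sigma_0^2(s)\asymp p\bar F_{d+4}(\lambda)\asymp p(1+\lambda)^2\pi(\lambda)=p^{1-s+o(1)}.\tag{A.6}$$

*Step 1: responses without signal.* Suppose that $D\beta_j=0$ for all $j\in B$, and put $u^*=5\log p$. Lemma 1(a) and the bound $W_j\le Cn$ give

$$\mathrm EN_B(u)\le C|B|\pi(u)\quad(0\le u\le u^*),\qquad\int_{u^*}^\infty\mathrm EN_B(u)\,du\le C|B|p^{-2}.$$

In particular, $N_B(u^*)=0$ with probability tending to one. Also, by (A.5),

$$\mathrm ET_B(s)\le|B|p^{-s+o(1)}\quad\text{uniformly in }s\in[0,1].\tag{A.7}$$

Insert Lemma 2 in (A.5), and use $\int_\lambda^\infty\sqrt{\pi(u)}\,du\le C\sqrt{\pi(\lambda)}$. With probability tending to one, for all $s\in[0,1]$,

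$$|T_B(s)-\mathrm ET_B(s)|\le C(1+\lambda)\sqrt{p\pi(\lambda)\log\log p}+C\log^3p.$$

By (A.6), this is at most $C\sigma_0(s)\sqrt{\log\log p}$ for $s\le1-\omega$ and large $p$.

Take $B=\mathcal A^c$. These responses have the same marginal laws under both hypotheses. By (4.1), with probability tending to one,

$$
\left|\frac{T_n(s)-\hat\mu(s)}{\sigma_0(s)}-\frac{T_{\mathcal A}(s)-\mathrm E_0T_{\mathcal A}(s)}{\sigma_0(s)}\right|\le C_1\sqrt{\log\log p}\quad\text{for all }s\le1-\omega.\tag{A.8}
$$

Set $K=2C_1+1$. For large $p$, (4.2) gives

$$(C_1+\tfrac12)\sqrt{\log\log p}\le c_p(\alpha)\le p^{o(1)}.$$

Under $H_0$, (A.8) holds with $\mathcal A=\varnothing$, so the type I error tends to zero.

*Step 2: the parameters.* The Lipschitz bound in the proof of Lemma 1 shows that $I\to I_\infty$ uniformly on $\mathcal K$, and that each $\tilde r_h$ is continuous. Uniformly in $j\in\mathcal A$, therefore,

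$$\Delta_j^2=\{2a_j+o(1)\}\log p,\qquad a_j:=\tilde r_{h_j}(r_j,\theta_{j,0})\le\tilde r.$$

Fix $a<\tilde r$. For a maximizing family $h$, the set $\{\tilde r_h>a\}$ is nonempty and relatively open in $\mathcal G\times\mathcal K$, so it has positive probability. By B and Chebyshev's inequality for binomial counts, with probability tending to one,

$$|\mathcal A|\le2p^{1-\kappa},\qquad\#\{j\in\mathcal A:a_j>a\}\ge cp^{1-\kappa}.\tag{A.9}$$

We condition on such parameters. The bounds below are uniform over them.

*Step 3: proof of (i).* By Lemmas 1(b) and 3(a), there is $\eta>0$ such that, for each fixed $s\in[0,1]$,

$$\mathrm EN_{\mathcal A}(\lambda(s))\le p^{\gamma(s,\tilde r)+o(1)}\le p^{(1-s)/2-3\eta+o(1)}.$$

Apply Markov's inequality at the finitely many multiples of $\eta$ in $[0,1]$, and use monotonicity between them. With probability tending to one, $N_{\mathcal A}(\lambda(s))\le p^{(1-s)/2-\eta}$ for all $s\in[0,1]$.

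Lemma 1(a), with $x=2\sqrt{\log p}$, also gives $\max_{j\in\mathcal A}W_j\le C\log p$ with probability tending to one. Hence $\sup_sT_{\mathcal A}(s)/\sigma_0(s)\to0$ in probability, by (A.6). Since $\mathrm E_0T_{\mathcal A}(s)\ge0$, (A.8) yields $\mathcal T_n<c_p(\alpha)$ with probability tending to one.

*Step 4: proof of (ii).* Fix $a\in(\mathrm{DB}(\kappa),\tilde r)$, take $s$ from Lemma 3(b), and let $\omega\le1-s$. Write $\gamma=\gamma(s,a)$. Since $(\sqrt s-\sqrt a)_+^2<s$, we can choose $\eta\in(0,s)$ with

$$\gamma>(1-s+\eta)/2\quad\text{and}\quad\gamma>1-\kappa-s+\eta.\tag{A.10}$$

By Lemma 1(b), Lemma 2 and (A.9), with probability tending to one,

$$
N_{\mathcal A}(\lambda(s))\ge p^{\gamma-o(1)},\qquad
N_{\mathcal A^c}(\lambda(s-\eta))=p^{1-s+\eta+o(1)},\qquad
N_{\mathcal A^c}(\lambda(s))=p^{1-s+o(1)}.
$$

The last two counts differ, so $\mathcal S_n$ contains a point $s'\in(s-\eta,s]$. At this point, monotonicity, (A.7) and (A.6) give

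$$
T_{\mathcal A}(s')\ge p^{\gamma-o(1)},\qquad
\mathrm E_0T_{\mathcal A}(s')\le p^{1-\kappa-s+\eta+o(1)},\qquad
\sigma_0(s')\le p^{(1-s+\eta)/2+o(1)}.
$$

By (A.8) and (A.10), $\mathcal T_n\ge p^{\gamma-(1-s+\eta)/2-o(1)}$. The exponent has a positive limit, so $\mathcal T_n>c_p(\alpha)$ with probability tending to one. $\square$
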